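Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Integrable Multipliers and the Intersection of Contingent Cones

**Abstract.** Křivan derived the formula for the contingent cone to a convex intersection $C=L\cap A^{-1}(K)$ from a uniform bound on the multipliers that split the support function of $C$. We replace this bound by conditions on the distribution of the least multiplier under a nondegenerate Gaussian measure. Let $C$ have finite dimension $d$ in a separable Hilbert space. If multipliers exist for almost every functional, then the formula holds at the maximizers of almost every functional; in $\mathbf R^n$, the converse is true. If $C$ contains no line and the sets have contact of order $1+\alpha$ with their tangents, then a finite moment of order $d/\alpha$ gives the formula at every point, and a lower moment bounds the Hausdorff dimension of the exceptional functionals. The order $d/\alpha$ is optimal, and so is the dimension bound for orders below $(d-1)/\alpha$.

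**Key Words.** Contingent cone, support function, conical hull intersection property, Lagrange multiplier, Hausdorff dimension.

## 1. Introduction

Optimality and viability conditions for a system of constraints require the contingent cone to the feasible set. Let $L\subset X$, $K\subset Y$ be closed convex sets, let $A\in\mathscr L(X,Y)$, and let $C:=L\cap A^{-1}(K)\neq\emptyset$. The desired formula is

$$T_C(x)=T_L(x)\cap A^{-1}(T_K(Ax)). \tag{1}$$

It is classical when $0\in\operatorname{int}(K-A(L))$ (see Ref. 1). With $\sigma$ denoting the support function, let

$$m(e):=\inf\{\|e'\| \mid e'\in Y^*,\ \sigma_L(e-A^*e')+\sigma_K(e')=\sigma_C(e)\},\qquad \inf\emptyset:=\infty,$$

be the least norm of a multiplier for $e$. The main theorem of Křivan (Ref. 2) says that, in Hilbert spaces, (1) holds on $C$ if

$$m(e)\le c\|e\|,\qquad\text{for every } e\in X^*. \tag{2}$$

Later work obtained (1) from bounded linear regularity (Ref. 3), from closedness conditions on epigraphs (Refs. 4–5), and from the weak normal property (Ref. 6). These conditions all yield the strong conical hull intersection property (strong CHIP), which means that $m(e)<\infty$ for every $e$ attaining its maximum on $C$. Formula (1) is strictly weaker than strong CHIP (Ref. 7).

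We ask what remains true when $m$ is controlled only almost everywhere. In $\mathbf R^3$, let $A$ be the identity and

$$L=\{(u,y,z)\mid z=0\},\qquad K=\{(u,y,z)\mid |u|\le1,\ z\ge0,\ y^2\le z(1-|u|)\}.$$

Then $C$ is a segment, and $m(e)=\|(e_1,e_2,e_2^2/(4|e_1|))\|$ for $e_1\ne0$. Thus, $m$ is finite almost everywhere and just fails to be integrable on the sphere. Formula (1) holds at the two endpoints, where almost all functionals attain their maximum, and fails between them.

Both features reflect general facts. Let $X$ be a separable Hilbert space with a nondegenerate Gaussian measure, and let $d=\dim C<\infty$. Call a functional exceptional if (1) fails at one of its maximizers. We prove that almost everywhere finiteness of $m$ makes the exceptional functionals negligible, and that the two properties are equivalent in $\mathbf R^n$.

Assume further that $C$ contains no line and that the sets have contact of order $1+\alpha$ with their tangents (Definition 2.1). For example, polyhedra, balls, and semidefinite cones have this property with $\alpha=1$, in any relative position. We prove that $m\in L^{d/\alpha}$ implies (1) at every point. If $m\in L^p$ with $0<p<d/\alpha$, then the exceptional functionals, restricted to the directions of $C$, have Hausdorff codimension at least $\kappa(\alpha p)$, where

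$$\kappa(k+\tau):=k+\frac{2\tau}{1+\tau},\qquad k=0,1,\ldots,\quad 0<\tau\le1. \tag{3}$$

These hypotheses do not imply strong CHIP. Examples show that $d/\alpha$ cannot be lowered and that $\kappa(\alpha p)$ cannot be raised when $\alpha p<d-1$. We state the theorem for a subspace of test functionals, and in this form it contains Křivan's theorem. For infinite-dimensional $C$, it applies only through subspaces on which $C$ has a finite-dimensional projection.

Several tools come from earlier work. Lemma 2.2 adapts the approximation by finitely many cones used by Caravenna and Daneri (Ref. 8). The converse in $\mathbf R^n$ rests on a theorem of Larman, in the form given by Drusvyatskiy and Lewis (Ref. 9). Lemma 2.3 combines versions for convex functions of the Macbeath covering of Ewald, Larman, and Rogers (Ref. 10) and of the polar packing argument of Arya, Arya, da Fonseca, and Mount (Ref. 11) with the singular value count of Falconer (Ref. 12).

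## 2. Main Result

Throughout, $X$ is a real Hilbert space identified with its dual, $Y$ is a Banach space, and $L,K,A,C$ are as above. We write $\sigma_C(e):=\sup_{y\in C}\langle e,y\rangle$. For $x\in C$, the contingent cone $T_C(x)$ is the closure of $\mathbf R_+(C-x)$. Put

$$\Lambda(x):=T_L(x)\cap A^{-1}(T_K(Ax)),\qquad g_x(e):=\sigma_C(e)-\langle e,x\rangle,$$

$$r(x,v,t):=[\operatorname{dist}(x+tv,L)+\operatorname{dist}(Ax+tAv,K)]/t,\qquad t>0.$$

The function $g_x$ is nonnegative and sublinear, and its zero set is the normal cone $N_C(x)$. By convexity, $r$ is nondecreasing in $t$, and it tends to $0$ as $t\downarrow0$ exactly when $v\in\Lambda(x)$. We always have $T_C(x)\subset\Lambda(x)$.

By weak* compactness, the infimum of $\sigma_L(e-A^*e')+\sigma_K(e')$ over $\|e'\|\le\lambda$ is attained and is lower semicontinuous in $e$. Hence, $m$ is a Borel function, and (2) is equivalent to the hypothesis of Ref. 2, Theorem 2.1. Also, $m$ is positively homogeneous.

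**Definition 2.1.** Let $\alpha>0$. The sets have *contact of order $1+\alpha$* if, for every $x\in C$, the vectors $v$ with $r(x,v,t)=O(t^\alpha)$ as $t\downarrow0$ are dense in $\Lambda(x)$.

No uniformity in $x$ or $v$ is required. The property is necessary for (1) to hold on $C$, since $r(x,v,t)=0$ for $v\in\mathbf R_+(C-x)$ and small $t$.

It holds with $\alpha=1$ if $L$ and $K$ are $C^2$-cone reducible (see Ref. 13, Section 3.4.4). Indeed, near any of its points $y$, such a set has the form $G^{-1}(\Gamma)$, where $\Gamma$ is a closed convex cone, $G$ is $C^2$, $G(y)=0$, and $G'(y)$ is onto. For a tangent vector $v$, we have $\operatorname{dist}(G(y+tv),\Gamma)=O(t^2)$, and the Lyusternik–Graves theorem gives $\operatorname{dist}(y+tv,G^{-1}(\Gamma))=O(t^2)$.

Let $H$ be a closed separable subspace of $X$, and let $\gamma$ be a centered Gaussian measure with support $H$. Let $D$ be the linear span of the orthogonal projection of $C-C$ on $H$. We assume that

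$$d:=\dim D<\infty.$$

If $\Pi$ is the orthogonal projection on $D$, then $g_x(e)=g_x(\Pi e)$ for $e\in H$. Define

$$S:=\{x\in C\mid \langle w,v\rangle>0\text{ for some } w\in H\cap N_C(x),\ v\in\Lambda(x)\},$$

$$E(F):=\bigcup_{x\in F}(D\cap N_C(x))\quad(F\subset C),\qquad E:=E(S).$$

The principal case is $H=X$. Then $d=\dim C$ and, by the bipolar theorem, $S$ is the set of points where (1) fails.

We denote Lebesgue outer measure on $D$ by $|\cdot|$; it is the unit mass if $d=0$. Hausdorff outer measure is denoted by $\mathscr H^s$, with $\mathscr H^0$ the counting measure.

**Theorem 2.1.** Let $H,\gamma$ be as above, with $d<\infty$.

(i) If $m<\infty$ $\gamma$-almost everywhere, then $|E|=0$. If $H=X$ is finite dimensional, the converse holds.

(ii) Let the sets have contact of order $1+\alpha$, and let $\sigma_C$ be finite on a nonempty open subset of $D$ (for $H=X$, this means that $C$ contains no line). Let $p>0$ and

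$$\liminf_{\lambda\to\infty}\lambda^p\,\gamma\{m>\lambda\}=0, \tag{4}$$

as is the case when $m\in L^p(\gamma)$. If $\alpha p\le d$, then

$$\mathscr H^{\,d-\kappa(\alpha p)}(E)=0.$$

If $\alpha p\ge d$, then $S=\emptyset$; for $H=X$, formula (1) then holds at every point of $C$.

The proof needs three lemmas. Put $a:=\max\{1,\|A\|\}$.

**Lemma 2.1.** Let $x\in C$, $v\in X$, $t>0$, and let $g_x(e)$ and $m(e)$ be finite. Then,

$$\langle e,v\rangle\le g_x(e)/t+(\|e\|+a\,m(e))\,r(x,v,t). \tag{5}$$

**Proof.** Take a multiplier $e'$ of norm $m(e)$, and put $e_1:=e-A^*e'$. Add the inequalities

$$\langle e_1,x+tv\rangle\le\sigma_L(e_1)+\|e_1\|\operatorname{dist}(x+tv,L),$$

$$\langle e',Ax+tAv\rangle\le\sigma_K(e')+\|e'\|\operatorname{dist}(Ax+tAv,K),$$

and note that $\|e_1\|$ and $\|e'\|$ are at most $\|e\|+a\,m(e)$. □

Inequality (5) forces a large multiplier only when $\langle e,v\rangle>0$. The next lemma moves all approximate normals into that region, at the cost of a constant factor in measure.

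**Lemma 2.2.** For each $x\in S$, let a unit vector $v_x\in\Lambda(x)$ and a vector $w_x\in H\cap N_C(x)$ be given, with $\langle w_x,v_x\rangle=4$. Then, $S$ is a countable union of sets $F_0$ with the following property. For every $R>0$, there is $\eta>0$ such that, whenever

$$F\subset F_0,\qquad t>0,\qquad 0<\epsilon\le\eta,\qquad r(x,v_x,t)\le\epsilon\ \text{ for all } x\in F,$$

we have

$$\gamma\{m>\eta/\epsilon\}\ge\eta\,\big|\{\xi\in D\mid\|\xi\|\le R,\ g_x(\xi)<t/2\text{ for some }x\in F\}\big|. \tag{6}$$

**Proof.** By Gaussian regression, there is a linear map $J:D\to H$ such that $\Pi e$ and $e^\circ:=e-J\Pi e$ are independent under $\gamma$. Put $\rho:=1/(2+2\|J\|)$. Since $H$ is separable, countably many sets

$$F_0=\{x\in S\mid\|w_x-w\|<\rho\},\qquad w\in H,$$

cover $S$. Fix one of them, and put $\theta:=\rho/(R+\|w\|+\rho)$.

Let $F\subset F_0$ be nonempty, and let $W$ be the set on the right of (6). Choose a finite or infinite sequence $x_j\in F$ whose projections $\Pi x_j$ are distinct and dense in $\Pi F$. The Borel sets

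$$W_N:=\{\xi\in D\mid\|\xi\|\le R,\ \min_{j\le N}g_{x_j}(\xi)<t/2\}$$

increase to $W$. Fix $N$. The convex cones

$$V_j:=\{\xi\in D\mid\langle\xi,x_j\rangle\ge\langle\xi,x_i\rangle\text{ for all } i\le N\},\qquad j\le N,$$

cover $D$ and overlap in null sets. Since $\Pi w_{x_j}\in N_C(x_j)$, we have $\Pi w_{x_j}\in V_j$. Hence, the homothety

$$h_j(\xi):=\theta\xi+(1-\theta)\Pi w_{x_j}$$

maps $V_j$ into itself, and the set $W':=\bigcup_{j\le N}h_j(V_j\cap W_N)$ has measure $\theta^d|W_N|$. For $\xi\in V_j\cap W_N$,

$$g_{x_j}(h_j(\xi))\le\theta g_{x_j}(\xi)<t/2,\qquad\|h_j(\xi)-\Pi w\|<2\rho.$$

Consider

$$\Omega:=\{e\in H\mid\Pi e\in W',\ \|e^\circ-w^\circ\|<1\}.$$

The second condition defines a neighborhood of $w$, so it has positive probability. The density of $\Pi e$ is positive and continuous. By independence, $\gamma(\Omega)\ge\eta_1|W_N|$, where $\eta_1>0$ does not depend on $F,t,\epsilon,N$.

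Let $e\in\Omega$. Then $\|e-w\|<2\rho\|J\|+1<2$, and $g_{x_j}(e)<t/2$ for some $j$. As $\|e-w_{x_j}\|<3$, we have $\langle e,v_{x_j}\rangle>1$. By (5), either $m(e)=\infty$ or

$$1/2<(\|w\|+2+a\,m(e))\,\epsilon.$$

Thus, $m(e)>1/(4a\epsilon)$ if $\epsilon\le1/(4\|w\|+8)$. Take $\eta:=\min\{\eta_1,1/(4a),1/(4\|w\|+8)\}$, and let $N$ increase. □

**Lemma 2.3.** Let $\sigma:\mathbf R^d\to\mathbf R$ be convex and Lipschitz, let $0<q\le d$, and put $s:=d-\kappa(q)$. Let $Z\subset\mathbf R^d$ be bounded, with $\mathscr H^s(Z)>0$, and let $y(\xi)\in\partial\sigma(\xi)$ for $\xi\in Z$. Put

$$G_\delta:=\bigcup_{\xi\in Z}\{\zeta\mid\|\zeta-\xi\|\le1,\ \sigma(\zeta)-\sigma(\xi)-\langle y(\xi),\zeta-\xi\rangle\le\delta\}.$$

Then, there is $c>0$ such that $|G_\delta|\ge c\delta^q$ for $0<\delta\le1$.

**Proof.** The constants implicit in $\lesssim$ do not depend on $\delta$ or on the index $j$ below. We use John's theorem: every convex body lies between an ellipsoid and its concentric dilate by the factor $d$, and the ellipsoid is centered at $0$ if the body is symmetric about $0$.

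Let $f:=\sigma+\|\cdot\|^2/2$ and

$$M(\xi):=\{h\mid f(\xi+h)+f(\xi-h)-2f(\xi)\le\delta\}.$$

This is a symmetric convex body. It lies in the ball of radius $\sqrt\delta$ and contains the ball of radius $\delta/(1+2\operatorname{Lip}\sigma)$. For $\xi\in Z$, the convex function

$$\varphi_\xi(\zeta):=f(\zeta)-f(\xi)-\langle y(\xi)+\xi,\zeta-\xi\rangle$$

is nonnegative, vanishes at $\xi$, and has the same second differences as $f$. Therefore, $\varphi_\xi\le\delta$ on $\xi+M(\xi)$, and so $\xi+M(\xi)\subset G_\delta$.

*Step 1: A covering of $Z$.* Let $\xi\in Z$ and $\zeta=\xi+u$, with $u\in\frac12M(\xi)$. We claim that

$$M(\xi)\subset4M(\zeta),\qquad M(\zeta)\subset4M(\xi). \tag{7}$$

Note that second differences are convex in $h$ and vanish at $h=0$. If $h\in\frac12M(\xi)$, then $\varphi_\xi(\zeta\pm h)\le\delta$, so $h/2\in M(\zeta)$. This gives the first inclusion.

Next, $\varphi_\xi(\xi\pm u)\le\delta/2$. For $h\in M(\zeta)$, we thus have $\varphi_\xi(\zeta+h)+\varphi_\xi(\zeta-h)\le2\delta$. Since $\xi\pm h/2$ is the midpoint of $\zeta\pm h$ and $\xi-u$,

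$$\varphi_\xi(\xi+h/2)+\varphi_\xi(\xi-h/2)\le3\delta/2.$$

Hence, $h/4\in M(\xi)$, and (7) is proved.

Choose a maximal family of points $\xi_j\in Z$ for which the sets $\xi_j+\frac12M_j$ are disjoint, where $M_j:=M(\xi_j)$. The family is finite. For each $\xi\in Z$, the set $\xi+\frac12M(\xi)$ meets some $\xi_j+\frac12M_j$, and then $M(\xi)\subset16M_j$ by (7). Consequently,

$$Z\subset\bigcup_j(\xi_j+9M_j),\qquad\sum_j|M_j|\le2^d|G_\delta|. \tag{8}$$

*Step 2: Packing of the polar bodies.* We show that

$$\sum_j\delta^d/|M_j|\lesssim1. \tag{9}$$

The compact convex sets

$$P_j:=\{y\mid f(\zeta)\ge f(\xi_j)+\langle y,\zeta-\xi_j\rangle-\delta\text{ for all }\zeta\}$$

lie in a fixed ball, because $f$ is bounded on bounded sets. Write $\varphi:=\varphi_{\xi_j}$ and $y_0:=y(\xi_j)+\xi_j\in P_j$.

Let $h$ be a boundary point of $M_j$. After a change of sign of $h$, we have $\varphi(\xi_j+h)\ge\delta/2$. Take $z\in\partial\varphi(\xi_j+h)$. Then $\langle z,h\rangle\ge\delta/2$, so there is $\mu\in(0,1]$ with $\mu\langle z,h\rangle=\delta/2$. For every $\zeta$,

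$$\varphi(\zeta)\ge\mu\varphi(\zeta)\ge\langle\mu z,\zeta-\xi_j\rangle-\delta/2.$$

Thus, $y_0+\mu z\in P_j$. The support function of the symmetric set $P_j-P_j$ is therefore at least $\delta/2$ on the boundary of $M_j$. In other words, $P_j-P_j\supset(\delta/2)M_j^\circ$, where $M_j^\circ$ is the polar body. By John's theorem, there is $y_j$ with $y_j+(\delta/(4d))M_j^\circ\subset P_j$. Put

$$P_j':=y_j+(\delta/(8d))M_j^\circ.$$

For any $y$, let

$$\psi:=f-\langle y,\cdot\rangle-\min(f-\langle y,\cdot\rangle),\qquad U:=\{\psi\le3\delta\}.$$

Suppose that $y\in P_j'$. Since $y+(\delta/(8d))M_j^\circ\subset P_j$,

$$\psi(\zeta)\ge\psi(\xi_j)-\delta+(\delta/(8d))\|\zeta-\xi_j\|_{M_j},$$

where $\|\cdot\|_{M_j}$ is the norm with unit ball $M_j$. It follows that $U\subset\xi_j+32dM_j$ and $\psi(\xi_j)\le\delta$. For $h\in M_j$, we get

$$\psi(\xi_j+h)+\psi(\xi_j-h)\le3\delta,$$

so $\xi_j+M_j\subset U$. Thus, $\xi_j+\frac12M_j$ occupies at least the fraction $(64d)^{-d}$ of $U$. These sets are disjoint, so $y$ belongs to at most $(64d)^d$ of the sets $P_j'$. Hence, $\sum_j\delta^d|M_j^\circ|\lesssim1$. John's theorem gives $|M_j||M_j^\circ|\gtrsim1$, and (9) follows.

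*Step 3: The Hausdorff sum.* Write $q=k+\tau$ as in (3), and put

$$\beta:=(1-\tau)/(1+\tau),\qquad\theta:=(1+\beta)/2.$$

Then,

$$s=d-k-1+\beta,\qquad q\theta=k\beta+(k+1)(1-\theta).$$

Let $\ell_1\le\cdots\le\ell_d$ be the semiaxes of the John ellipsoid of $M_j$, so that $\delta\lesssim\ell_i\le\sqrt\delta$. The set $\xi_j+9M_j$ can be covered by $\lesssim\prod_{i>k+1}(\ell_i/\ell_{k+1})$ cubes of side $\ell_{k+1}$. The $s$th powers of their diameters have sum $\lesssim b_j$, where

$$b_j:=\ell_{k+1}^{\beta}\prod_{i>k+1}\ell_i.$$

Use $\ell_i^\beta\gtrsim\delta^\beta$ for $i\le k$ and $\ell_i^\beta\ge\ell_i\delta^{-(1-\theta)}$ for $i>k+1$. We obtain

$$|M_j|^\theta(\delta^d/|M_j|)^{1-\theta}\gtrsim\delta^{d(1-\theta)}\prod_i\ell_i^\beta\gtrsim\delta^{q\theta}b_j.$$

Since $\mathscr H^s(Z)>0$, the sums of $s$th powers of diameters over all coverings of $Z$ have a positive lower bound. By (8), (9), and Hölder's inequality,

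$$1\lesssim\sum_jb_j\lesssim\delta^{-q\theta}\Big(\sum_j|M_j|\Big)^\theta\Big(\sum_j\delta^d/|M_j|\Big)^{1-\theta}\lesssim(\delta^{-q}|G_\delta|)^\theta.$$

This is the assertion. □

**Proof of Theorem 2.1.** (i) Suppose that $|E|>0$. Choose $v_x,w_x$ as in Lemma 2.2. For some $F_0$ and $R$, the part of $E(F_0)$ in the ball of radius $R$ has outer measure $\nu>0$. Fix $0<\epsilon\le\eta$. The sets

$$F_n:=\{x\in F_0\mid r(x,v_x,1/n)\le\epsilon\},\qquad n\ge1,$$

increase to $F_0$. Lebesgue outer measure is continuous along increasing sequences. So, for some $n$, the part of $E(F_n)$ in that ball has outer measure at least $\nu/2$. By (6),

$$\gamma\{m>\eta/\epsilon\}\ge\eta\nu/2.$$

Letting $\epsilon\downarrow0$, we get $\gamma\{m=\infty\}>0$.

Conversely, let $H=X=\mathbf R^n$ and $|E|=0$. If $\sigma_C(e)=\infty$, then $m(e)<\infty$, since $\sigma_L(e)=\infty$ and $e'=0$ is admissible. Almost every other $e$ lies in the interior of the domain of $\sigma_C$, and hence attains its maximum at some $x\in C$. For almost every such $e$, we have $\Pi e\notin E$, so $x\notin S$. Moreover, the union of the relative boundaries of all normal cones of a convex set in $\mathbf R^n$ is Lebesgue null (Ref. 9, Theorem 3.3). We may thus assume that $e\in\operatorname{ri}N_C(x)$.

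The convex cone $N_L(x)+A^*N_K(Ax)$ has the polar cone $\Lambda(x)=T_C(x)$. Its closure is therefore $N_C(x)$, and so it contains $\operatorname{ri}N_C(x)$. Write $e=e_1+A^*e'$, with $e_1\in N_L(x)$ and $e'\in N_K(Ax)$. Then,

$$\sigma_L(e_1)+\sigma_K(e')=\langle e,x\rangle=\sigma_C(e),$$

and $m(e)<\infty$.

(ii) Let $q:=\alpha p\le d$ and $s:=d-\kappa(q)$, and suppose that $\mathscr H^s(E)>0$. By Definition 2.1, the vectors in Lemma 2.2 can be chosen with $r(x,v_x,t)=O(t^\alpha)$. By countable subadditivity, there are a set $F_0$ and an integer $n$ such that, for

$$F:=\{x\in F_0\mid\|x\|\le n,\ r(x,v_x,t)\le nt^\alpha\text{ for }0<t\le1/n\},$$

the set $E(F)$ has a bounded subset $Z$ with $\mathscr H^s(Z)>0$.

Let $\sigma:D\to\mathbf R$ be the support function of $\{u\in\Pi C\mid\|u\|\le n+1\}$. For $\xi\in Z$, choose $x\in F$ with $\xi\in N_C(x)$, and put $y(\xi):=\Pi x$. Then $\sigma(\xi)=\langle\xi,x\rangle$ and $y(\xi)\in\partial\sigma(\xi)$. Lemma 2.3 gives $|G_\delta|\ge c\delta^q$.

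We now pass from $\sigma$ to $\sigma_C$. If $\zeta\in G_\delta$, then $\sigma(\zeta)-\langle\zeta,x\rangle\le\delta$ for some $x\in F$. Thus, $\langle\zeta,y-x\rangle\le\delta$ for all $y\in C$ with $\|\Pi(y-x)\|\le1$. By convexity,

$$\langle\zeta,y-x\rangle\le\delta(1+\|\Pi(y-x)\|),\qquad y\in C.$$

By assumption and homogeneity, $\sigma_C$ is bounded on a closed ball of radius $1$ in $D$, with center $\zeta_0$, say. Since $F$ is bounded, there is $b\ge0$ such that

$$\langle\zeta_0,y-x\rangle+\|\Pi(y-x)\|\le b,\qquad y\in C,\ x\in F.$$

The last two inequalities give $g_x(\zeta+\delta\zeta_0)\le(1+b)\delta$.

Take $R$ so large that the ball of radius $R$ contains $G_\delta+\delta\zeta_0$ for all $\delta\le1$. For small $t$, apply (6) with $\epsilon=nt^\alpha$, and take $\delta=t/(4+4b)$. This yields

$$\gamma\{m>\eta/(nt^\alpha)\}\ge\eta c\,(4+4b)^{-q}\,t^{\alpha p}$$

for all sufficiently small $t$, which contradicts (4). Hence, $\mathscr H^s(E)=0$.

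Finally, let $\alpha p\ge d$. If $d\ge1$, then (4) also holds with the exponent $d/\alpha$, and $\kappa(d)=d$ gives $E=\emptyset$. If $d=0$, then (4) and part (i) give $E=\emptyset$. Since $0\in E$ whenever $S\neq\emptyset$, we conclude that $S=\emptyset$. □

**Corollary 2.1.** Let $L,K\subset\mathbf R^n$, $n\ge3$, be closed convex sets with contact of order $1+\alpha$, where $A$ is the identity. Let $L\cap K$ be nonempty and contain no line. If $m^{(n-2)/\alpha}$ is integrable over the unit sphere, then

$$T_{L\cap K}(x)=T_L(x)\cap T_K(x),\qquad\text{for every }x\in L\cap K.$$

**Proof.** Take $H=\mathbf R^n$ and the standard Gaussian measure. By homogeneity, (4) holds with $\alpha p=n-2$. If $d\le n-2$, Theorem 2.1 gives the result. If $d=n$, the interiors of $L$ and $K$ meet, and the classical condition applies.

Let $d=n-1$. Then $\mathscr H^1(E)=0$, so $E$ contains no ray, and $S\subset\operatorname{ri}C$. Suppose that $x\in S$. The convex cone $\Lambda(x)$ strictly contains the hyperplane $D$, so it has an interior point $v$. As $v$ is interior to $T_L(x)$ and $T_K(x)$, the point $x+tv$ is interior to $L$ and $K$ for small $t>0$. This contradicts $d<n$. □

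**Remark 2.1.** Theorem 2.1 contains Ref. 2, Theorem 2.1, with no restriction on $C$. Let (2) hold, let $x\in C$ and $0\neq e\in N_C(x)$, and take $H=\mathbf Re$. Part (i) gives $|E|=0$. If $x\in S$, then $E$ contains $\mathbf R_+\Pi e$, which has positive measure in $D$. Hence, $\langle e,v\rangle\le0$ for all $v\in\Lambda(x)$. Since $e$ was arbitrary, (1) follows.

**Remark 2.2.** The hypotheses of Corollary 2.1 do not imply strong CHIP. Let $C_0:=\{u\in\mathbf R^2\mid\|u\|\le1,\ u_1\ge0\}$ and $\xi_0:=(0,1)$. Put

$$\mu(\xi):=\log(4/\|\xi-\xi_0\|),\qquad f(u):=\sup_{\|\xi\|=1,\ \xi\ne\xi_0}(\langle\xi,u\rangle-\sigma_{C_0}(\xi))_+/\mu(\xi).$$

Let $K$ be the epigraph of $f$, and let $L:=\mathbf R^2\times\{0\}$, so that $C=C_0\times\{0\}$. For a unit vector $\xi\neq\xi_0$, the multiplier $(\xi,-\mu(\xi))$ shows that $m(\xi,b)\le1+\mu(\xi)$ for every $b$. Thus, $m\in L^p$ for all $p<\infty$.

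The vector $\xi_0$ is normal to $C_0$ only at a corner. Hence, $m$ is finite on a dense subset of each normal cone of $C$. Letting $t\downarrow0$ in (5), we obtain (1), and with it contact of every order.

Now let $u_t:=(t,1+t^2)$, $t>0$, so that $\operatorname{dist}(u_t,C_0)\le2t^2$. For unit $\xi$, we have $\sigma_{C_0}(\xi)=1$ if $\xi_1\ge0$, and $\sigma_{C_0}(\xi)=|\xi_2|$ otherwise. So the unit vectors with $\langle\xi,u_t\rangle>\sigma_{C_0}(\xi)$ tend uniformly to $\xi_0$ as $t\downarrow0$. Therefore, $f(u_t)=o(t^2)$, whereas $\langle\xi_0,u_t\rangle=1+t^2$. It follows that $\sigma_K(\xi_0,-\lambda)>1$ for every $\lambda$, that is, $m(\xi_0,0)=\infty$.

We turn to the sharpness of the exponents.

**Proposition 2.1.** Let $\alpha>0$ and $d\ge1$. Let $H=X=Y=\mathbf R^{d+2}$, let $A$ be the identity, and let $\gamma$ be the standard Gaussian measure. Each of the following is realized by closed convex sets with contact of order $1+\alpha$ and a compact intersection of dimension $d$.

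(a) For a given integer $k$, $1\le k\le d$,

$$\gamma\{m>\lambda\}=O(\lambda^{-k/\alpha}),\qquad\mathscr H^{d-k}(E)>0.$$

(b) For given $p$ and $\epsilon>0$, with $0<\alpha p<d-1$,

$$m\in L^p(\gamma),\qquad\dim_{\mathscr H}E>d-\kappa(\alpha p)-\epsilon.$$

Both parts come from one construction.

**Lemma 2.4.** Let $C_0\subset\mathbf R^d$ be a convex body all of whose faces are exposed, and let $F\subset C_0$ be nonempty and compact. Put $\Delta:=\sigma_{C_0}-\sigma_F$. Suppose that, for some $q>0$, the standard Gaussian measure of $\{\Delta\le\delta\}$ is at most $c\delta^q$ for all $\delta>0$. Define

$$P:=\{(y,z)\in\mathbf R^2\mid|y|^{1+\alpha}\le z\le1\},$$

$$L:=\mathbf R^{d+1}\times\{0\},\qquad K:=\operatorname{co}[(C_0\times\{(0,0)\})\cup(F\times P)].$$

Then, $C=C_0\times\{(0,0)\}$, the sets have contact of order $1+\alpha$, $S\supset F\times\{(0,0)\}$, and $\gamma\{m>\lambda\}=O(\lambda^{-q/\alpha})$.

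**Proof.** The formula for $C$ holds because $P$ meets $\{z\le 0\}$ only at the origin. For $\mu>0$, we have $\sigma_P(b,-\mu)\le|b|^{1+1/\alpha}\mu^{-1/\alpha}$. Hence, if $\Delta(\xi)>0$,

$$\sigma_K(\xi,b,-|b|^{1+\alpha}\Delta(\xi)^{-\alpha})=\sigma_{C_0}(\xi). \tag{10}$$

It follows that

$$m(\xi,b,b')\le\|\xi\|+|b|+|b|^{1+\alpha}\Delta(\xi)^{-\alpha}.$$

Conditioning on $b$ gives the tail estimate.

Let $u\in C_0$ and $x:=(u,0,0)$, and let $\Phi$ be the face of $C_0$ with $u\in\operatorname{ri}\Phi$. Clearly,

$$\Lambda(x)\subset T_{C_0}(u)\times\mathbf R\times\{0\}. \tag{11}$$

Suppose that $\Phi$ meets $F$. Then $u=\theta u'+(1-\theta)u''$, with $u'\in F$, $u''\in C_0$, and $0<\theta\le1$. So $(u,\pm t,\theta^{-\alpha}t^{1+\alpha})\in K$ for $0<t\le\theta$. The vectors $v$ with $r(x,v,t)=O(t^\alpha)$ form a convex cone, which contains $C-x$ and $(0,\pm1,0)$. By (11), this cone is dense in $\Lambda(x)$. Also, $x\in S$.

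Suppose that $\Phi$ misses $F$. If $\xi$ exposes $\Phi$, then $\Delta(\xi)>0$. By (10), for each $\epsilon>0$, the cone $N_K(x)$ contains vectors of the form $(\epsilon\xi,\pm1,-\mu)$. Every $(v,y,0)\in\Lambda(x)$ thus satisfies $\epsilon\langle\xi,v\rangle\pm y\le0$ for all $\epsilon>0$, so $y=0$. By (11), $\Lambda(x)=T_C(x)$, and the contact condition holds at $x$. □

**Proof of Proposition 2.1.** (a) Take $C_0:=[-1,1]^d$ and $F:=\{0\}^k\times[-1,1]^{d-k}$. Then $\Delta(\xi)=|\xi_1|+\cdots+|\xi_k|$. Lemma 2.4 applies with $q=k$, and $E\supset\{0\}^k\times\mathbf R^{d-k}$.

(b) Since $\kappa$ is continuous, we may increase $p$ slightly and assume that $\alpha p=k+\tau$, with $0<\tau<1$ and $0\le k\le d-2$. Put $\beta:=(1-\tau)/(1+\tau)$, and choose $\beta_0\in(0,\beta)$ with $\beta_0>\beta-\epsilon$.

Let $Z\subset\mathbf R/2\pi\mathbf Z$ be the union of a self-similar Cantor set of dimension $\beta_0$ and its translate by $\pi$. The $\rho$-neighborhood of $Z$ has length $O(\rho^{1-\beta_0})$. Hence, $h(\omega):=\operatorname{dist}(\omega,Z)^{\beta-1}$ is integrable. Put

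$$n(\omega):=(\cos\omega,\sin\omega),\qquad u(\omega):=\int_0^\omega h(t)\,n'(t)\,dt.$$

The curve $u$ is closed, because $h$ has period $\pi$. For $0<|\omega-\omega_0|\le\pi$,

$$\langle n(\omega),u(\omega)-u(\omega_0)\rangle=\int_{\omega_0}^{\omega}h(t)\sin(\omega-t)\,dt>0. \tag{12}$$

So the convex hull $C_1$ of the curve is a strictly convex body, and $n(\omega)$ exposes $u(\omega)$.

Let $F_1:=u(Z)$ and $\Delta_1:=\sigma_{C_1}-\sigma_{F_1}$. Let $\rho:=\operatorname{dist}(\omega,Z)>0$ and $\omega_0\in Z$. The interval of integration in (12) contains an interval of length $\rho$ adjacent to $\omega$, on which $h\ge(2\rho)^{\beta-1}$. Hence,

$$\Delta_1(n(\omega))\ge(2\rho)^{\beta-1}(1-\cos\rho)\gtrsim\rho^{1+\beta}.$$

Integration in polar coordinates shows that $\{\Delta_1\le\delta\}$ has Gaussian measure $O(\delta^{(1-\beta_0)/(1+\beta)})$.

Now take

$$C_0:=[-1,1]^k\times C_1\times[-1,1]^{d-k-2},\qquad F:=\{0\}^k\times F_1\times[-1,1]^{d-k-2}.$$

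All faces of $C_0$ are exposed, and

$$\Delta(\xi)=|\xi_1|+\cdots+|\xi_k|+\Delta_1(\xi_{k+1},\xi_{k+2}).$$

Lemma 2.4 applies with $q=k+(1-\beta_0)/(1+\beta)>\alpha p$, so $m\in L^p(\gamma)$. Moreover, $E$ contains $\{0\}^k\times\mathbf R_+n(Z)\times\mathbf R^{d-k-2}$, whose dimension is

$$d-k-1+\beta_0>d-\kappa(\alpha p)-\epsilon.$$

This completes the proof. □

**Remark 2.3.** In part (a) with $k=d$, formula (1) fails although $m\in L^p$ for every $p<d/\alpha$. Thus, the exponents $d/\alpha$ in Theorem 2.1 and $(n-2)/\alpha$ in Corollary 2.1 are optimal, and (4) cannot be weakened to boundedness of $\lambda^p\gamma\{m>\lambda\}$. Since $\alpha$ may be arbitrarily small, no finite moment guarantees (1) at every point without a contact assumption.

Part (b) shows that $\kappa(\alpha p)$ is optimal for $\alpha p<d-1$. In the remaining range $d-1\le\alpha p<d$, Theorem 2.1 gives $\mathscr H^1(E)=0$. As $E$ is a cone, this forces $E\subset\{0\}$; for $H=X$, formula (1) then holds on the whole relative boundary of $C$.
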